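# Exact conditions for weak convergence of approximate proximal algorithms with outer approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the parameter sequences $\{\lambda_n\}$ for which the approximate proximal algorithm of Ceng, Lai and Yao converges weakly to a solution for all paramonotone, pseudomonotone generalized variational inequalities in Hilbert space. Their other hypotheses are retained: a closed convex domain, a solution shared by the outer approximations, asymptotic feasibility and summable errors. The condition is that $\sum 1/\lambda_n=\infty$ and that, for some $M$, the sums of $1/\lambda_n$ over runs of consecutive indices with $\lambda_n>M$ are bounded. In particular, every sequence $\lambda_n\to\infty$ fails, even for Lipschitz operators and decreasing approximations. For boundedly compact feasible sets, $\sum1/\lambda_n=\infty$ suffices. We also characterize paramonotonicity of a continuous monotone operator by convergence of the algorithm after one dummy variable is added.

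*Keywords:* Generalized variational inequalities; Outer approximations; Proximal parameters; Paramonotone operators; Weak convergence

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, closed and convex, and $T:H\to2^H$ is an operator with domain $D(T)$. Write $\Omega_T=\Omega\cap D(T)$. The generalized variational inequality $\mathrm{GVI}(T,\Omega)$ asks for $x^*\in\Omega_T$ and $u^*\in T(x^*)$ with
$$\langle u^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.1}$$

The proximal point algorithm solves (1.1) by adding $\lambda_n(x-x_{n-1})$ to $T$ at step $n$. Suppose that a solution exists and that $T$ plus the normal cone of $\Omega$ is maximal monotone. Rockafellar [1] proved weak convergence for bounded $\{\lambda_n\}$. Brézis and Lions [2] showed that $\sum\lambda_n^{-2}=\infty$ suffices, and that $\sum\lambda_n^{-1}=\infty$ suffices for the demipositive operators of Bruck [3]. See [4] for a survey.

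Burachik, Lopes and Svaiter [5] replaced $\Omega$ by larger sets $\Omega_n$, assuming $T$ paramonotone and pseudomonotone. Ceng, Lai and Yao [6] combined these outer approximations with inexact proximal steps (Algorithm 2.1 below) and obtained weak convergence for bounded $\{\lambda_n\}$.

The classical theory needs neither paramonotonicity nor bounded parameters, so one may suspect that both are conveniences of the proof. In this paper we ask how far they can be relaxed. For the parameters, the answer is the following condition.

**(P)** $\sum_n1/\lambda_n=\infty$, and there are $M,\tau>0$ such that $\sum_{n\in I}1/\lambda_n\le\tau$ for every set $I$ of consecutive indices on which $\lambda_n>M$.

Under the other hypotheses of [6], condition (P) is sufficient (Theorem 2.1), and it is necessary if convergence is to hold for all problems (Theorem 3.1 and Corollary 3.1). Thus the Brézis–Lions condition does not survive outer approximation. If $\Omega_T$ is boundedly compact, the first half of (P) is enough (Theorem 2.2). Section 4 treats paramonotonicity for continuous monotone operators and $\lambda_n\equiv1$. There it can be omitted in dimension two, but not in dimension three. We know of no earlier necessary conditions of either kind for this algorithm.

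**Definition 1.1.** The operator $T$ is called

(i) *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in T(x)$ and $v\in T(y)$;

(ii) *paramonotone* on $\Omega$ [7] if it is monotone and equality in (i), with $x,y\in\Omega$, implies $u\in T(y)$ and $v\in T(x)$;

(iii) *pseudomonotone* [5,8] if, whenever $u_n\in T(x_n)$, $x_n\rightharpoonup x\in D(T)$ and $\limsup_n\langle u_n,x_n-x\rangle\le0$, each $w\in D(T)$ admits $u\in T(x)$ with $\langle u,x-w\rangle\le\liminf_n\langle u_n,x_n-w\rangle$.

We use the following standard facts; see, e.g., [8,9].

**Proposition 1.1.** *Let $T:H\to H$ be continuous and monotone. Then $T$ is maximal monotone and pseudomonotone, and the solution set of $\mathrm{GVI}(T,\Omega)$ is convex. For $c>0$ and $a\in H$, exactly one $x\in\Omega$ satisfies $\langle a-x-cTx,x-y\rangle\ge0$ for all $y\in\Omega$, and the map $a\mapsto x$ is nonexpansive.*

## 2. Approximate proximal algorithm with unbounded parameters

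Fix closed convex sets $\Omega_n\supset\Omega$, numbers $\lambda_n>0$ and $\varepsilon_n\ge0$, and vectors $e_n\in H$. Put $c_n=1/\lambda_n$ and $t_n=c_1+\dots+c_n$, with $t_0=0$. Call $\bar x\in\Omega_T$ a *common solution* if some $\bar u\in T(\bar x)$ satisfies $\langle\bar u,x-\bar x\rangle\ge0$ for all $n$ and all $x\in\Omega_n$. The assumptions of [6], without the bound on $\lambda_n$, are:

**(A1)** There is a common solution $x^*$, with associated vector $u^*$.

**(A2)** $\sum_n\|e_n\|<\infty$ and $\sum_n\varepsilon_n/\lambda_n<\infty$.

**(H)** $T$ is paramonotone on $\Omega$ and pseudomonotone, and $D(T)$ is closed and convex.

**Algorithm 2.1** ([6]). *Initialization.* Choose $x_0\in\Omega$.

*Iterations.* For $n\ge1$, find $x_n\in\Omega_n\cap D(T)$ and $u_n\in T(x_n)$ with
$$\langle\lambda_n(x_{n-1}-x_n+e_n)-u_n,\ x_n-x\rangle\ge-\varepsilon_n,\qquad\forall x\in\Omega_n.\tag{2.1}$$

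**Definition 2.1** ([6]). Such a sequence is an *almost-orbit*. It is *asymptotically feasible* (AF) if it has no weak accumulation point outside $\Omega$.

**Lemma 2.1.** *Let $T$ be monotone, assume (A1) and (A2), and let $\{x_n\}$ be an almost-orbit. Let $\bar x$ be any common solution.*

(i) *$\|x_n-\bar x\|$ converges and $\|x_n-x_{n-1}\|\to0$.*

(ii) *For $y\in\Omega_T$ and $v\in T(y)$ there are summable numbers $\eta_n\ge0$ such that*
$$\langle x_n-x_{n-1},y-\bar x\rangle\ge c_n\langle v,x_n-y\rangle-\eta_n.$$

(iii) *At most one common solution is a weak accumulation point of $\{x_n\}$.*

**Proof.** For $y\in\Omega$, inequality (2.1) gives
$$\|x_n-y\|^2+\|x_n-x_{n-1}\|^2+2c_n\langle u_n,x_n-y\rangle\le\|x_{n-1}-y\|^2+2\|e_n\|\|x_n-y\|+2c_n\varepsilon_n.\tag{2.2}$$
Take $y=\bar x$, and note that $\langle u_n,x_n-\bar x\rangle\ge\langle\bar u,x_n-\bar x\rangle\ge0$. With $a_n=\|x_n-\bar x\|^2$ and $A_N=\max_{n\le N}a_n$, summation yields
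$$A_N\le a_0+2A_N^{1/2}\sum_n\|e_n\|+2\sum_nc_n\varepsilon_n.$$
Hence $\{x_n\}$ is bounded, and $a_n-a_{n-1}+\|x_n-x_{n-1}\|^2$ is bounded above by a nonnegative summable sequence. Therefore $\sum|a_n-a_{n-1}|$ and $\sum\|x_n-x_{n-1}\|^2$ are finite, which proves (i).

For (ii), insert in (2.2) the inequality $\langle u_n,x_n-y\rangle\ge\langle v,x_n-y\rangle$ and the identity
$$\|x_n-y\|^2-\|x_{n-1}-y\|^2=a_n-a_{n-1}-2\langle x_n-x_{n-1},y-\bar x\rangle.$$

Part (iii) is Opial's argument. If $\bar x,\hat x$ are common solutions, then $\langle x_n,\bar x-\hat x\rangle$ converges by (i). If both are weak accumulation points, this forces $\|\bar x-\hat x\|^2=0$. $\square$

The next lemma adapts [7, Proposition 4]. It also justifies a step left implicit in [6], where convergence of $\|x_n-\hat x\|$ is used for solutions other than the one in (A1).

**Lemma 2.2.** *Let $T$ be paramonotone on $\Omega$ and assume (A1). If $\hat x\in\Omega$, $\hat u\in T(\hat x)$ and $\langle\hat u,\hat x-x^*\rangle\le0$, then $\langle u^*,\hat x-x^*\rangle=0$, $u^*\in T(\hat x)$, and $\hat x$ is a common solution.*

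**Proof.** We have $0\le\langle u^*,\hat x-x^*\rangle\le\langle\hat u,\hat x-x^*\rangle\le0$. Paramonotonicity gives $u^*\in T(\hat x)$, and $\langle u^*,x-\hat x\rangle=\langle u^*,x-x^*\rangle\ge0$ on every $\Omega_n$. $\square$

Up to errors, the iterates approach every common solution. Our main observation is that their weak limit curves can only move away from it. The proof uses an inequality modelled on Bénilan's integral solutions (see [4, Section 2.3]).

Let $Y$ be the piecewise affine curve with $Y(t_n)=x_n$, and put $t_\infty=\infty$.

**Lemma 2.3.** *Let $T$ be monotone with closed convex domain. Assume (A1), (A2) and $\sum c_n=\infty$. Let $\{x_n\}$ be an AF almost-orbit with a subsequence $x_{m_k}\rightharpoonup p$. Suppose that either $n_k=\infty$ for all $k$, or $m_k\le n_k<\infty$ and $x_{n_k}$ converges weakly to a solution $\tilde x$ of (1.1). Put*
$$Y_k(s)=Y(\min\{t_{m_k}+s,\ t_{n_k}\}),\qquad s\ge0,$$
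*and pass to a subsequence such that $Y_k\rightharpoonup q$ in $L^2(0,L;H)$ for every $L$. For $h>0$ let $Q_h(s)=h^{-1}\int_s^{s+h}q$. Then, for every common solution $\bar x$:*

(i) *$Q_h$ is bounded and Lipschitz, takes values in $\Omega_T$, and at each point of differentiability satisfies*
$$\langle Q_h'(s),y-\bar x\rangle\ge\langle v,Q_h(s)-y\rangle,\qquad\forall y\in\Omega_T,\ v\in T(y);\tag{2.3}$$

(ii) *$\|Q_h(s)-\bar x\|$ is nondecreasing in $s$;*

(iii) *if $Q_h(0)=\bar x$ for all $h>0$, then $p=\bar x$.*

**Proof.** The function $q$ is essentially bounded, so $Q_h$ is bounded and Lipschitz. Also $h^{-1}\int_s^{s+h}Y_k\rightharpoonup Q_h(s)$.

All weak accumulation points of $\{x_n\}$ lie in the closed convex set $\Omega_T$. Thus, if $\langle f,\cdot\rangle\le\beta$ on $\Omega_T$, then $\limsup_n\langle f,x_n\rangle\le\beta$, and so $\langle f,Q_h(s)\rangle\le\beta$. By separation, $Q_h(s)\in\Omega_T$.

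Fix $y\in\Omega_T$, $v\in T(y)$ and $L>0$. On $(t_{n-1},t_n)$, Lemma 2.1(ii) gives
$$\langle Y',y-\bar x\rangle\ge\langle v,Y-y\rangle-\|v\|\|x_n-x_{n-1}\|-\eta_n/c_n.$$
If $n_k<\infty$, then on the final interval, where $Y_k\equiv x_{n_k}$, monotonicity gives
$$0\ge\langle v,\tilde x-y\rangle\ge\langle v,Y_k-y\rangle-|\langle v,x_{n_k}-\tilde x\rangle|.$$
Integrating, we find numbers $\delta_k\to0$ such that
$$\langle Y_k(b)-Y_k(a),y-\bar x\rangle\ge\int_a^b\langle v,Y_k-y\rangle\,ds-\delta_k,\qquad0\le a\le b\le L.\tag{2.4}$$
Replace $(a,b)$ by $(a+\sigma,b+\sigma)$, average over $\sigma\in[0,h]$, and let $k\to\infty$. Since $L$ is arbitrary,
$$\langle Q_h(b)-Q_h(a),y-\bar x\rangle\ge\int_a^b\langle v,Q_h-y\rangle\,ds,\qquad 0\le a\le b.$$
This proves (2.3). The points of differentiability do not depend on $y$, so we may take $y=Q_h(s)$. Then $\langle Q_h',Q_h-\bar x\rangle\ge0$ almost everywhere, which is (ii).

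Finally, take $a=0$, $y=p$ and $v\in T(p)$ in (2.4). Averaging over $b\in[0,h]$ and letting $k\to\infty$ gives
$$\langle Q_h(0)-p,p-\bar x\rangle\ge-h\|v\|\sup_n\|x_n-p\|.$$
Under the hypothesis of (iii), the left side is $-\|p-\bar x\|^2$. Let $h\to0$. $\square$

We come to the two convergence theorems.

**Theorem 2.1.** *Assume (A1), (A2), (H) and (P). Then every AF almost-orbit converges weakly to a solution of $\mathrm{GVI}(T,\Omega)$.*

**Proof.** By (P), the set $G=\{n:\lambda_n\le M\}$ is infinite. Along $G$ we argue as in [6]. For $y\in\Omega$ and $n\in G$,
$$\langle u_n,x_n-y\rangle\le M\big[(\|x_n-x_{n-1}\|+\|e_n\|)\|x_n-y\|+c_n\varepsilon_n\big],$$
and the right side tends to $0$. Let $\hat x$ be a weak accumulation point of $\{x_n\}_{n\in G}$. Use this estimate with $y=\hat x$ and with $y=x^*$. Pseudomonotonicity provides $\hat u\in T(\hat x)$ with $\langle\hat u,\hat x-x^*\rangle\le0$. By Lemmas 2.2 and 2.1(iii), $\{x_n\}_{n\in G}$ converges weakly to a common solution $\bar x$.

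Now let $x_{m_k}\rightharpoonup p$ with $m_k\notin G$, and let $n_k+1$ be the first element of $G$ after $m_k$. Then $t_{n_k}-t_{m_k}\le\tau$, and $x_{n_k}\rightharpoonup\bar x$ by Lemma 2.1(i). In Lemma 2.3 we therefore have $q=\bar x$ on $[\tau,\infty)$, so $Q_h(\tau)=\bar x$. Part (ii) of that lemma gives $Q_h(0)=\bar x$, and part (iii) gives $p=\bar x$. $\square$

**Theorem 2.2.** *Assume (A1), (A2), (H) and $\sum1/\lambda_n=\infty$. If the closed bounded subsets of $\Omega_T$ are compact, then every AF almost-orbit converges weakly to a solution of $\mathrm{GVI}(T,\Omega)$.*

No compactness is required of the sets $\Omega_n$.

**Proof.** Let $p$ be a weak accumulation point. Apply Lemma 2.3 with $n_k=\infty$ and fix $h$. The function $\langle Q_h',Q_h-x^*\rangle$ is nonnegative and integrable on $[0,\infty)$. By compactness there are points of differentiability $s_j\to\infty$ with
$$Q_h(s_j)\to\hat x\in\Omega_T,\qquad Q_h'(s_j)\rightharpoonup d,\qquad\langle d,\hat x-x^*\rangle=0.$$
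By (2.3), $\langle d,y-x^*\rangle\ge\langle v,\hat x-y\rangle$ for $y\in\Omega_T$ and $v\in T(y)$.

Take $y_j=\hat x+(x^*-\hat x)/j$ and $v_j\in T(y_j)$. The left side vanishes, so $\langle v_j,y_j-x^*\rangle\le0$. Lemma 2.2 gives $u^*\in T(y_j)$ and $\langle u^*,y_j-x^*\rangle=0$. Pseudomonotonicity, applied to $(y_j,u^*)$, gives $\hat u\in T(\hat x)$ with $\langle\hat u,\hat x-x^*\rangle\le0$. Hence $\hat x$ is a common solution.

Now $\|Q_h-\hat x\|$ is nondecreasing and tends to $0$ along $\{s_j\}$, so $Q_h\equiv\hat x$. It follows that $\hat x=\lim_{L\to\infty}L^{-1}\int_0^Lq$, which does not depend on $h$. By Lemma 2.3(iii), $p=\hat x$. Thus every weak accumulation point is a common solution, and Lemma 2.1(iii) completes the proof. $\square$

## 3. Necessity of the condition on the parameters

**Theorem 3.1.** *There are a separable Hilbert space $H$, a closed subspace $\Omega$ and a Lipschitz operator $T:H\to H$, paramonotone on $H$, with the following properties.*

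(i) *$T0=0$, and $0$ is the only solution of $\mathrm{GVI}(T,\Omega)$.*

(ii) *If $\sum1/\lambda_n=\infty$ and (P) fails, there are closed convex sets $\Omega_1\supset\Omega_2\supset\cdots$ with intersection $\Omega$, and an AF almost-orbit that does not converge weakly. It has $\varepsilon_n=0$ for all $n$ and $e_n=0$ for $n\ge2$.*

Here (A1), (A2) and (H) all hold. The single error $e_1$ only moves the starting point out of $\Omega$.

Weakly null curves on a sphere are familiar from counterexamples to strong convergence, such as those of Baillon [10] and Hundal [11]. Here they store norm, which the iterates repeatedly borrow to make long excursions in $\Omega$.

**Proof.** The letter $C$ denotes varying constants. Put $\omega(s)=(1+s^2)^{-1}$. We use the elementary inequalities
$$\omega(a+b)\le2(1+b^2)\omega(a),\qquad\omega(a)\omega(b)\le2\omega(a-b),\qquad\omega*\omega\le2\pi\omega.\tag{3.1}$$

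*Step 1. The excursion.* Regard the complex space $L^2([-2,2],\frac14(2-|u|)\,du)$ as a real Hilbert space. Let $V$ be the closed real span of the functions $\varphi(s)=e^{isu}$, $s\in\mathbb R$. Then
$$\langle\varphi(s),\varphi(s')\rangle=\kappa(s-s'),\qquad\kappa(s)=(\sin s/s)^2,$$
where $0\le\kappa\le2\omega$ and $|\kappa'|\le C\omega$. Multiplication by $iu$ is a bounded skew operator $J$ on $V$, and $e^{sJ}\varphi(s')=\varphi(s+s')$.

Enumerate the rationals as $\{d_i\}$. Choose $a_i>0$ such that $\beta_i=a_i(1+d_i^2)$ satisfies $\sum\beta_i^2\le1/(32\pi)$. Put
$$\psi_i=a_i\varphi(d_i),\qquad Bz=\sum_i\langle z,\psi_i\rangle\psi_i.$$
The $\psi_i$ span a dense subspace of $V$, so $\langle Bz,z\rangle>0$ for $z\ne0$.

Consider the system
$$g_i(s)=a_i\kappa(s-d_i)+\sum_ja_ia_j\int_{-\infty}^s\kappa(s-\sigma+d_j-d_i)\,g_j(\sigma)\,d\sigma\tag{3.2}$$
for families of continuous functions, normed by $\sup_{i,s}|g_i(s)|/(\beta_i\omega(s))$. By (3.1), the first term has norm at most $4$, and the integral operator has norm at most $16\pi\sum\beta_j^2\le\frac12$. Since $\kappa\ge0$, the Neumann series gives a solution with $0\le g_i\le8\beta_i\omega$. Define
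$$p(s)=\varphi(s)+\int_{-\infty}^se^{(s-\sigma)J}\sum_jg_j(\sigma)\psi_j\,d\sigma.$$
By (3.2),
$$\langle p,\psi_i\rangle=g_i\ge0,\qquad p'=(J+B)p.\tag{3.3}$$
The curve $p$ is bounded, and hence so is each of its derivatives.

Substituting $\sigma=\varrho+d_j$ in the $j$th term, we obtain
$$p(s)=\varphi(s)+\int_{\mathbb R} m(s,\varrho)\varphi(s-\varrho)\,d\varrho,\qquad0\le m(s,\varrho)\le\sum_ja_jg_j(\varrho+d_j)\le\omega(\varrho).$$
Thus $\langle p(0),\varphi(0)\rangle\ge1$. For $A=I$ or $A=J$, the bounds on $\kappa,\kappa'$ and (3.1) give
$$|\langle Ap(s),\varphi(s')\rangle|+|\langle Ap(s),p(s')\rangle|\le C\omega(s-s').$$
In particular, $p(s)\rightharpoonup0$ as $|s|\to\infty$. Moreover, $Bp=\sum g_i\psi_i$ and $\langle Bp(s),p(s')\rangle=\sum g_i(s)g_i(s')$. Together with (3.1) and (3.3), these facts yield
$$\begin{gathered}\|Bp(s)\|\le C\omega(s),\qquad|g_i(s)|+|g_i'(s)|\le C\beta_i\omega(s),\\ |\langle p(s),p(s')\rangle|+|\langle p'(s),p(s')\rangle|\le C\omega(s-s').\end{gathered}\tag{3.4}$$

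*Step 2. The operator.* Let $Z$ be the product of two independent standard normal variables. Let $E$ be the closed real span in $L^2$ of $\gamma(t)=e^{itZ}$, $t\in\mathbb R$. The curve $\gamma$ has bounded derivatives of every order, and
$$\langle\gamma(t),\gamma(t')\rangle=(1+(t-t')^2)^{-1/2}.\tag{3.5}$$
Let $\{b_k\}$ be the standard basis of $\ell^2$, and let $Kb_k=4^{-k}b_k$. Let $W$ be the Hilbert space of square summable families $w=(w_i)$ with $w_i\in\ell^2$.

Put $H=V\oplus V\oplus W\oplus V\oplus E$, and let $\Omega$ be the first summand. For $x=(z,y,w,f_1,f_2)$ define $T=T_0+T_1$ by
$$\begin{aligned}T_0x&=\Big(-Jz+y+\sum_i\big(\langle z,\psi_i\rangle-2\|w_i\|\big)\psi_i,\ -z,\ w,\ 0,\ 0\Big),\\T_1x&=\big(0,\ By,\ (Kw_i)_i,\ 0,\ 0\big).\end{aligned}$$
Since $\sum\|\psi_i\|^2<\infty$, the operator $T$ is Lipschitz. Write $\Delta$ for the difference between the values at two points. Then
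$$\langle\Delta Tx,\Delta x\rangle\ge\sum_i\big(|\langle\Delta z,\psi_i\rangle|-\|\Delta w_i\|\big)^2+\langle B\Delta y,\Delta y\rangle+\sum_i\langle K\Delta w_i,\Delta w_i\rangle.$$
If the left side vanishes, then $\Delta w=0$ and $\Delta y=0$, hence $\Delta z=0$ and $\Delta Tx=0$. So $T$ is paramonotone on $H$ and strictly monotone on $\Omega$. Since $T0=0$, (i) follows.

*Step 3. A curve with infinitely many excursions.* For $k\ge1$, choose a smooth $\chi_k:[-2^k,2^k]\to[0,1]$ that vanishes near the endpoints and equals $1$ for $|s|\le2^k-1$. Choose these functions with their first three derivatives bounded independently of $k$. For $t\in I_k=[2^{k+1},2^{k+2}]$, put $s=t-3\cdot2^k$ and
$$z(t)=\chi_k(s)p(s),\qquad y(t)=-\chi_k'(s)p(s),\qquad w_i(t)=\chi_k(s)g_i(s)b_k.$$
Let $\xi=(z,y,w)$ and $r(t)=(1+\sup\|\xi\|^2-\|\xi(t)\|^2)^{1/2}$. For a constant $R$ chosen below, set
$$X(t)=\big(\xi(t),\ r(t)\varphi(t),\ R\gamma(t)\big),\qquad t\ge4.$$
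Then $\|X\|$ is constant, $X'$ and $X''$ are bounded, and $TX=0$ at the endpoints of each $I_k$. By (3.4),
$$\|T_1X(t)\|\le C4^{-k},\qquad t\in I_k.\tag{3.6}$$

Put $N=X'+T_0X$. Since $g_i\ge0$, we have $\|w_i\|=\langle z,\psi_i\rangle$. It follows that $\langle T_0X,X\rangle=0$ and, by (3.3), that the first component of $T_0X$ is $-Jz+y-Bz=-z'$. Consequently
$$N=\big(0,\ y'-z,\ w'+w,\ (r\varphi)',\ R\gamma'\big),\qquad\langle N(t),X(t)\rangle=0.\tag{3.7}$$

*Step 4. The outer approximations.* We claim that, for $R$ large,
$$\langle N(t),X(t')\rangle\ge0\qquad\text{whenever }t'\ge t.\tag{3.8}$$
Let $\sigma=t'-t$. By (3.5), the left side equals $F(t,t')+R^2\sigma(1+\sigma^2)^{-3/2}$, where
$$F(t,t')=\langle y'(t)-z(t),y(t')\rangle+\langle w'(t)+w(t),w(t')\rangle+\langle(r\varphi)'(t),(r\varphi)(t')\rangle$$
does not depend on $R$. Since $F(t,t)=0$ and the derivatives are bounded, $|F|\le C\sigma$.

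We next show that $|F|\le C\omega(\sigma)$. For the third term this follows from the bounds on $\kappa$ and $\kappa'$. Let $t\in I_k$ and $t'\in I_l$ have local coordinates $s$ and $s'$. If $l=k$, the first two terms are covered by (3.4) and (3.1). If $l>k$, the second term is zero. The first is then zero unless $|s'|\ge2^l-1$, in which case $|s'-s|\ge2^{l-2}\ge\sigma/16$ and (3.4) applies again.

Hence $|F|\le C\min\{\sigma,\omega(\sigma)\}\le C'\sigma(1+\sigma^2)^{-3/2}$. Fixing $R^2\ge C'$ proves (3.8).

Let $\zeta(t)$ be the component of $X(t)$ orthogonal to $\Omega$. Each of its four entries tends weakly to $0$ as $t\to\infty$. Therefore the closed convex sets
$$\Omega(t)=\Omega+\overline{\operatorname{conv}}\big(\{0\}\cup\{\zeta(t'):t'\ge t\}\big)$$
decrease to $\Omega$. We have $X(t)\in\Omega(t)$, and (3.7) and (3.8) give
$$\langle N(t),x-X(t)\rangle\ge0,\qquad\forall x\in\Omega(t).\tag{3.9}$$

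*Step 5. Discretization.* Suppose that $\sum c_n=\infty$ and (P) fails. For all $M$ and $\tau$ there is then a finite run of indices with $\lambda_n>M$ and $\sum c_n>\tau$. Taking $M$ large places this run beyond any given index. Thus, for an integer $k_0$ fixed below, there are successive disjoint finite runs $G_k$, $k\ge k_0$, with
$$c_n\le4^{-k}\quad(n\in G_k),\qquad\sum_{n\in G_k}c_n\ge2^{k+1}.$$
Put $\theta_0=2^{k_0+1}$. Let $\theta_n=\min\{\theta_{n-1}+c_n,2^{k+2}\}$ for $n\in G_k$, and $\theta_n=\theta_{n-1}$ for all other $n$. So $\theta_n$ crosses $I_k$ during $G_k$ and rests between runs.

Set $h_n=\theta_n-\theta_{n-1}$, $\Omega_n=\Omega(\theta_n)$ and $\tilde x_n=X(\theta_n)$. For each $n$, either $h_n=c_n$ or $T\tilde x_n=0$. Hence
$$\tilde x_{n-1}+\tilde e_n-\tilde x_n-c_nT\tilde x_n=-h_nN(\theta_n),\tag{3.10}$$
where
$$\tilde e_n=X(\theta_n)-X(\theta_{n-1})-h_nX'(\theta_n)+h_nT_1X(\theta_n).$$
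By Taylor's formula and (3.6), $\|\tilde e_n\|\le C4^{-k}h_n$ on $G_k$, while $\tilde e_n=0$ elsewhere. Thus $\sum\|\tilde e_n\|\le C2^{-k_0}$. Fix $k_0$ so that this is at most $1/3$.

Let $P_n$ be the nonexpansive map of Proposition 1.1 for $c_n$ and $\Omega_n$. By (3.9) and (3.10), $\tilde x_n=P_n(\tilde x_{n-1}+\tilde e_n)$. Take $x_0=0$, $e_1=\tilde x_0$ and $e_n=0$ for $n\ge2$, and define $x_n=P_n(x_{n-1}+e_n)$. This is an almost-orbit with $\varepsilon_n=0$. It is AF because the sets $\Omega_n$ decrease to $\Omega$. By nonexpansiveness, $\|x_n-\tilde x_n\|\le1/3$ for $n\ge1$.

Let $f=(\varphi(0),0,0,0,0)$, a unit vector. At the end of each run, $\langle\tilde x_n,f\rangle=0$. Also $\theta_n$ passes within $4^{-k}$ of the midpoint of $I_k$, so $\limsup_n\langle\tilde x_n,f\rangle\ge\langle p(0),\varphi(0)\rangle\ge1$. Therefore
$$\liminf_n\langle x_n,f\rangle\le\tfrac13<\tfrac23\le\limsup_n\langle x_n,f\rangle.\qquad\square$$

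**Corollary 3.1.** *A sequence $\{\lambda_n\}\subset(0,\infty)$ satisfies (P) if and only if, in every Hilbert space and for all data satisfying (A1), (A2) and (H), every AF almost-orbit converges weakly to a solution.*

**Proof.** In view of Theorems 2.1 and 3.1, only the case $\sum c_n<\infty$ remains. Take $H=\Omega=\Omega_n=\mathbb R$, $Tx=x$, $x_0=1$ and no errors. Then $x_n=\prod_{j\le n}(1+c_j)^{-1}$ has a positive limit, which is not a solution. $\square$

**Remark 3.1.** The choice $\lambda_n=\log(n+1)$ satisfies the Brézis–Lions condition but not (P). On the other hand, (P) allows the indices with $\lambda_n\le M$ to be sparse. If $\lambda_n=1$ on an infinite set $\{n_1<n_2<\cdots\}$ and $\lambda_n=n$ elsewhere, then (P) holds exactly when $n_{j+1}/n_j$ is bounded.

## 4. Extension to operators without paramonotonicity

In this section $T:H\to H$ is continuous and monotone, and $\lambda_n\equiv1$.

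**Definition 4.1.** (a) $T$ is *stable* if, for every $b\in H$ and all sets and errors satisfying (A1) and (A2) for $T-b$, every AF almost-orbit for $T-b$ converges weakly.

(b) A nondegenerate solid triangle $\Delta\subset H$ is *isotropic* if $\langle Tx-Tx',y-y'\rangle=0$ for all $x,x',y,y'\in\Delta$.

**Theorem 4.1.** *Let $T:H\to H$ be continuous and monotone.*

(i) *If $T$ is stable, then it is constant on every isotropic triangle.*

(ii) *If $\dim H<\infty$, the converse holds.*

(iii) *$T$ is paramonotone on $H$ if and only if the operator $(x,s)\mapsto(Tx,0)$ on $H\times\mathbb R$ is stable.*

**Proof.** We first recall why $T$ is affine on $[x,x']$ when $\langle Tx-Tx',x-x'\rangle=0$. Let $(x_t,u_t)=(1-t)(x,Tx)+t(x',Tx')$ with $t\in[0,1]$. For every $y$,
$$\langle u_t-Ty,x_t-y\rangle=(1-t)\langle Tx-Ty,x-y\rangle+t\langle Tx'-Ty,x'-y\rangle\ge0.$$
Maximality gives $u_t=Tx_t$.

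(i) Suppose that $T$ is not constant on an isotropic triangle $\Delta$. After a translation, $\Delta$ contains the disc of radius $3r>0$ about $0$ in a two-dimensional subspace $E$. Put $b=T0$. On $\Delta$, the operator $T-b$ agrees with a nonzero linear map $L:E\to E^\perp$.

Choose a unit vector $a\in E$ with $g=La\ne0$. Put $\mu=\|g\|^2/2$ and
$$\Omega=\{y\in E:\ \|y\|\le r,\ \langle Ly,g\rangle\ge\mu\|y\|\}.$$
This closed convex set contains $0$ and a nondegenerate closed arc $\Gamma$ of the circle $\|y\|=r$. Condition (A1) holds with $x^*=u^*=0$ for any outer approximations. Let
$$\eta(\delta)=\|g\|\max_{z\in\Gamma}\|T(z-\delta g)-Tz\|,$$
so that $\eta(\delta)\to0$ as $\delta\to0$.

For $z\in\Gamma$ and $\delta>0$, put $x=z-\delta g$ and $u=Tx-b$. The function
$$\ell(y)=\langle u-Ly,x-y\rangle=\langle u,x-y\rangle+\delta\langle Ly,g\rangle$$
is affine on $E$ and nonnegative on $\Delta$, and $\ell(z)\le\delta\eta(\delta)$. For $y\in\Omega$ we have $2z-y\in\Delta$, so $\ell(y)\le2\ell(z)$. Hence
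$$\langle u,x-y\rangle\le2\delta\eta(\delta)-\mu\delta\|y\|,\qquad\forall y\in\Omega.\tag{4.1}$$

Choose $\alpha_k\downarrow0$ with $\sum(\alpha_k+\eta(\alpha_k))<\infty$. Let $z_n$ travel back and forth between the ends of $\Gamma$, making the $k$th crossing in at most $C/\alpha_k$ steps of length at most $\mu\alpha_k$. During that crossing put $\delta_n=\alpha_k$ and $x_n=z_n-\delta_ng$. Let $x_0=z_0$. For $n\ge2$ and $y\in\Omega$,
$$\begin{aligned}\langle x_{n-1}-x_n,x_n-y\rangle&=\langle z_{n-1}-z_n,z_n-y\rangle+\delta_n(\delta_{n-1}-\delta_n)\|g\|^2\\&\ge-\tfrac12\mu^2\delta_n^2-\mu\delta_n\|y\|.\end{aligned}$$
Together with (4.1), this gives the inequality in (2.1) on $\Omega$, with $e_n=0$ and $\varepsilon_n=\frac12\mu^2\delta_n^2+2\delta_n\eta(\delta_n)$. That inequality is affine in $x$ and holds at $x=x_n$, so it holds on $\Omega_n=\operatorname{conv}(\Omega\cup\{x_n\})$. For $n=1$, take $\varepsilon_1$ large enough.

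Then $\sum\varepsilon_n<\infty$, and $\{x_n\}$ is an AF almost-orbit that accumulates at both ends of $\Gamma$. So $T$ is not stable.

(ii) Let $\{x_n\}$ be an AF almost-orbit for $T-b$, and let $S$ be the solution set. By Lemma 2.1(i), continuity and (2.1), all accumulation points lie in $S$.

For $x,y\in S$, the two variational inequalities and monotonicity give $\langle Tx-b,y-x\rangle=0$. Hence every nondegenerate triangle in the convex set $S$ is isotropic. If $\dim S\ge2$, then $T$ is constant on $S$. Every solution is then a common solution, and Lemma 2.1(iii) gives convergence.

If $\dim S\le1$, the accumulation points lie on a line and on a sphere about $x^*$, so there are at most two. They form a connected set, because $\{x_n\}$ is bounded and $x_n-x_{n-1}\to0$. Thus there is only one.

(iii) If $T$ is paramonotone, so is the extended operator minus any constant, and Theorem 2.1 applies. Otherwise there are $x,x'$ with $\langle Tx-Tx',x-x'\rangle=0$ and $Tx\ne Tx'$. Since $T$ is affine on $[x,x']$, the triangle with vertices $(x,0)$, $(x',0)$, $(x,1)$ is isotropic. The extended operator is not constant on it, and is therefore not stable by (i). $\square$

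**Remark 4.1.** In the plane, the sides of a triangle span the space, so $T$ is constant on any isotropic triangle. Thus every continuous monotone operator on $\mathbb R$ or $\mathbb R^2$ is stable. By (iii), the linear monotone operator $(x_1,x_2,x_3)\mapsto(-x_2,x_1,0)$ on $\mathbb R^3$ is not.

## References

[1] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

[2] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329–345.

[3] R.E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975) 15–26.

[4] J. Peypouquet, S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, J. Convex Anal. 17 (2010) 1113–1163; arXiv:0905.1270.

[5] R.S. Burachik, J.O. Lopes, B.F. Svaiter, An outer approximation method for the variational inequality problem, SIAM J. Control Optim. 43 (2005) 2071–2088.

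[6] L.C. Ceng, T.C. Lai, J.C. Yao, Approximate proximal algorithms for generalized variational inequalities with paramonotonicity and pseudomonotonicity, Comput. Math. Appl., doi:10.1016/j.camwa.2007.06.010.

[7] A.N. Iusem, On some properties of paramonotone operators, J. Convex Anal. 5 (1998) 269–278.

[8] F.E. Browder, P. Hess, Nonlinear mappings of monotone type in Banach spaces, J. Funct. Anal. 11 (1972) 251–294.

[9] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[10] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28 (1978) 369–376.

[11] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.
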